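# A short proof of optimality and duality for separable convex integer optimization under totally unimodular constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaffke and Pukelsheim (2007) characterized the minimizers of a separable convex function over the integer points of a bounded box that satisfy a totally unimodular system of equations. From this they deduced strong duality for feasible problems. We prove both theorems, under the original assumptions, by elementary linear algebra. If multipliers do not exist, we take a minimal unsolvable subsystem of the inequalities defining them. One observation on signs shows that a matrix of residuals has a nonnegative inverse, and Cramer's rule then shows that the subsystem itself describes an improving elementary sign vector. The proof uses no theorem of the alternative, no separation theorem, no polyhedral theory, and no induction.

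**Short title:** A short proof for separable integer optimization.

**Key words.** Totally unimodular matrix – Elementary vector – Minimal unsolvable system – M-matrix – Strong duality

## 1 Introduction

Let $E$ and $V$ be finite sets, and let $\mu=(\mu_e)_{e\in E}$ be a vector of positive integers. For each $e\in E$ let $f_e$ be a real function on $\{0,1,\ldots,\mu_e\}$ which is *convex*, in the sense that the increments

$$\Delta f_e(n)=f_e(n)-f_e(n-1),\qquad 1\le n\le\mu_e,$$

are nondecreasing. This includes the restriction of any convex function on $[0,\mu_e]$. We put $\Delta f_e(0)=-\infty$ and $\Delta f_e(\mu_e+1)=+\infty$. Vectors are columns, a prime denotes transposition, $\mathbf 1$ is a vector of ones, and inequalities between vectors or matrices are meant entrywise.

Let $A$ be a *totally unimodular* $V\times E$ matrix, so that each of its minors is $-1$, $0$, or $+1$. Let $b\in\mathbb Z^V$, and assume that the system

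$$Ax=b,\qquad 0\le x\le\mu \tag{1.1}$$

has a real solution. The *primal problem* is to

$$\text{minimize}\quad F(x)=\sum_{e\in E}f_e(x_e) \tag{1.2}$$

$$\text{subject to}\quad x\in\mathbb Z^E,\quad 0\le x\le\mu,\quad Ax=b. \tag{1.3}$$

A point satisfying (1.3) is called *feasible*. Two instances motivate the problem.

**Vector apportionment problem.** Here $A=[1,\ldots,1]$, so a fixed number of seats is divided among the elements of $E$. Suitable functions $f_e$ yield the proportional rounding of a vector. □

**Matrix apportionment problem.** Here $A$ is the vertex-edge incidence matrix of a bipartite graph, so $x$ is a table with prescribed row and column totals. Suitable functions $f_e$ yield the biproportional rounding of a matrix. □

The central result of Gaffke and Pukelsheim (2007) is their Theorem 2.3, which characterizes optimality both by a finite test set and by multipliers. Their duality result, Theorem 4.2, follows from it. The hard step is to show that a feasible point without multipliers can be improved along an elementary sign vector. For this they invoke a theorem of the alternative for elementary vectors (Rockafellar (1972, Theorem 22.6)). They then rescale the resulting vector, using Lemma 22.4 of that book and the integrality of totally unimodular polyhedra (Schrijver (1999, Theorem 19.3)).

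Other routes are known. The test set criterion alone follows from results on Graver bases, cf. Hemmecke (2003) and Murota, Saito, and Weismantel (2004). Frank and Murota (2022) obtain multipliers from linear programming duality and polyhedral integrality. They treat the wider class of box-TDI polyhedra and find integer multipliers for integer-valued objectives, which is beyond our scope.

The shortest earlier route known to us has three stages: obtain a certificate of unsolvability from Farkas' lemma, reduce it to minimal support, and apply Cramer's rule. Most of the work then lies in Farkas' lemma. Closest to our argument is the proof of that lemma by Conforti, Di Summa, and Zambelli (2007), see also von Stengel (2023, Section 10). From them we take the idea of starting with a minimal unsolvable subsystem. They show that it stays minimal unsolvable as its inequalities are turned into equations, apply the alternative for linear equations, and then determine the signs of the coefficients.

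Our simplification is that no inequality needs to be made tight and no certificate needs to be reduced. For each inequality we choose an *arbitrary* point satisfying all the others. The residuals at these points form a matrix with a nonnegative inverse, and this one fact gives both the signs of the certificate and the minimality of its support. We have not found this argument in the literature. Its ingredients are classical and are credited after Lemma 2.1. None of the works cited is used in the proofs.

Section 2 contains the lemma and the characterization of optimal solutions. Section 3 deduces strong duality.

## 2 The primal problem

We write $\mathcal N(A)$ for the nullspace of $A$ and $\mathcal R(A')=\{A'\lambda:\lambda\in\mathbb R^V\}$. The *support* of a vector is the set of indices of its nonzero components. A nonzero $z\in\mathcal N(A)$ is *elementary* if no nonzero vector of $\mathcal N(A)$ has its support properly contained in that of $z$. If also $z\in\{-1,0,+1\}^E$, it is an *elementary sign vector*.

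A system of inequalities is *minimal unsolvable* if it has no solution, while every proper subsystem has one. In the totally unimodular case, the contradiction in such a system appears by simply adding up its inequalities.

**Lemma 2.1** *Let $B$ be a totally unimodular $V\times m$ matrix and let $t\in\mathbb R^m$. If the system $B'\lambda\le t$ is minimal unsolvable, then $\mathcal N(B)$ is spanned by $\mathbf 1$, and $\mathbf 1't<0$.*

**Proof.** For $j=1,\ldots,m$ choose a point $\lambda^j$ satisfying all inequalities except the $j$-th. Let $R$ be the $m\times m$ matrix whose $j$-th column is $B'\lambda^j-t$. Its off-diagonal entries are nonpositive.

**1.** We claim that, for $u\in\mathbb R^m$,

$$Ru\le0\quad\Longrightarrow\quad u\le0. \tag{2.1}$$

Split $u=u^+-u^-$ into its positive and negative parts, so that $Ru^+\le Ru^-$. For each $i$, one of $u_i^+$ and $u_i^-$ is zero. So one of $(Ru^+)_i$ and $(Ru^-)_i$ involves only off-diagonal entries of $R$, and is nonpositive. Hence $Ru^+\le0$. If $u^+\ne0$, put $\sigma=\mathbf 1'u^+>0$. The weighted mean $\lambda=\sigma^{-1}\sum_j u_j^+\lambda^j$ then satisfies

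$$B'\lambda-t=\sigma^{-1}Ru^+\le0,$$

although the system is unsolvable. This proves (2.1).

**2.** If $Ru=0$, then (2.1) applied to $\pm u$ gives $u=0$, so $R$ is invertible. Applied to the columns of $-R^{-1}$, it gives $R^{-1}\ge0$. Thus all components of $p'=\mathbf 1'R^{-1}$ are positive. For $w\in\mathcal N(B)$ the definition of $R$ yields $w'R=-(w't)\mathbf 1'$, that is,

$$w=-(w't)\,p. \tag{2.2}$$

So $B$ has rank at least $m-1$. The rank is not $m$, for then $B'\lambda=t$ would be solvable.

**3.** Choose $m-1$ rows of $B$ which span its row space. By Cramer's rule their $m$ maximal minors, taken with alternating signs, form a nonzero vector $w\in\mathcal N(B)$. (For $m=1$ take $w=1$.) Its components lie in $\{-1,0,+1\}$, and by (2.2) it is a multiple of the positive vector $p$. Hence $w=\pm\mathbf 1$, and $\mathbf 1$ spans $\mathcal N(B)$. Finally, (2.2) gives $\mathbf 1=-(\mathbf 1't)\,p$, so $\mathbf 1't<0$. □

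**Remark.** Steps 1 and 2 do not use total unimodularity. They reprove the description of minimal unsolvable systems due to Motzkin (1936) and Fan (1956). Property (2.1) is the familiar monotonicity of nonsingular M-matrices, cf. Fiedler and Pták (1962). Choosing one point for each omitted constraint, and averaging with the positive part of a coefficient vector, is the device of Radon's (1921) proof of Helly's theorem. The use of Cramer's rule in Step 3 is standard. □

We also record an immediate consequence of convexity. For $\eta\in\mathbb R$ the function $k\mapsto k\eta-f_e(k)$ has the nonincreasing increments $\eta-\Delta f_e(k)$. Hence, on $\{0,\ldots,\mu_e\}$,

$$n\ \text{ maximizes }\ k\mapsto k\eta-f_e(k)\quad\Longleftrightarrow\quad\Delta f_e(n)\le\eta\le\Delta f_e(n+1). \tag{2.3}$$

The following is Theorem 2.3 of Gaffke and Pukelsheim (2007). Their restriction on $z$ in (ii), that $z_e=+1$ only if $x_e^*<\mu_e$ and $z_e=-1$ only if $x_e^*>0$, is written here as $0\le x^*+z\le\mu$.

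**Theorem 2.2** *Let $A$ be totally unimodular, let each $f_e$ be convex, and let $x^*$ be feasible for problem (1.2)-(1.3). Then the following are equivalent.*

(i) *The point $x^*$ minimizes $F$ over the feasible points.*

(ii) *Every elementary sign vector $z$ of $\mathcal N(A)$ with $0\le x^*+z\le\mu$ satisfies $F(x^*)\le F(x^*+z)$.*

(iii) *Some $y^*\in\mathcal R(A')$ satisfies*

$$\Delta f_e(x_e^*)\le y_e^*\le\Delta f_e(x_e^*+1)\qquad\forall\,e\in E. \tag{2.4}$$

**Proof.**

(i) $\Longrightarrow$ (ii) The point $x^*+z$ is feasible.

(ii) $\Longrightarrow$ (iii) Call $s\in\mathbb R^E$ a *step* if $s$ or $-s$ is a coordinate unit vector and $0\le x^*+s\le\mu$. Its *cost* is $c(s)=F(x^*+s)-F(x^*)$. In coordinate $e$, the upward step costs $\Delta f_e(x_e^*+1)$ and the downward step costs $-\Delta f_e(x_e^*)$. Each of the two exists exactly when the corresponding bound in (2.4) is finite. So, writing $y^*=A'\lambda$, condition (iii) asks for a solution $\lambda$ to

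$$(As)'\lambda\le c(s)\qquad\text{for all steps } s.$$

Suppose there is none. Choose a minimal unsolvable subsystem, and let its steps be the columns of $S=[s^1,\ldots,s^m]$. The columns of $AS$ are columns of $A$ up to sign, possibly repeated, so $AS$ is totally unimodular. By Lemma 2.1,

$$\mathcal N(AS)\ \text{ is spanned by }\mathbf 1,\qquad\text{and}\qquad\sum_{i=1}^m c(s^i)<0. \tag{2.5}$$

No two of these steps lie in the same coordinate $e$. Otherwise they would sum to zero, and (2.5) would force $m=2$. The total cost would then be $\Delta f_e(x_e^*+1)-\Delta f_e(x_e^*)\ge0$, contrary to (2.5).

Therefore $z=S\mathbf 1$ is a nonzero vector in $\{-1,0,+1\}^E$ with $Az=0$ and $0\le x^*+z\le\mu$. Any vector of $\mathcal N(A)$ whose support is contained in that of $z$ has the form $Su$ with $ASu=0$, and so is a multiple of $z$. Thus $z$ is an elementary sign vector. Since $F$ is separable,

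$$F(x^*+z)-F(x^*)=\sum_{i=1}^m c(s^i)<0,$$

which contradicts (ii).

(iii) $\Longrightarrow$ (i) Let $x$ be feasible. By (2.3), $f_e(x_e)-f_e(x_e^*)\ge y_e^*(x_e-x_e^*)$ for each $e$. The right hand sides sum to zero, because $y^*\in\mathcal R(A')$ and $x-x^*\in\mathcal N(A)$. Hence $F(x)\ge F(x^*)$. □

## 3 The dual problem

The *dual problem* is to maximize, over $\lambda\in\mathbb R^V$,

$$G(\lambda)=b'\lambda-\sum_{e\in E}g_e\big((A'\lambda)_e\big),\qquad\text{where}\quad g_e(\eta)=\max_{n\in\{0,\ldots,\mu_e\}}\big(n\eta-f_e(n)\big).$$

**Remark.** It is well known that real solvability of (1.1) implies the existence of a feasible point. We include the usual argument for completeness. Take a solution $x$ to (1.1) whose set $D$ of non-integer coordinates is smallest, and suppose $D\ne\emptyset$. The columns of $A$ indexed by $D$ are linearly independent. Otherwise we could move $x$ along a null vector supported in $D$ until one more coordinate first becomes an integer, which preserves (1.1). So $(x_e)_{e\in D}$ solves a square system with determinant $\pm1$ and integer right hand side. It is therefore an integer vector, a contradiction. □

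The next result is Theorem 4.2 of Gaffke and Pukelsheim (2007). As in their paper, it follows from the optimality criterion by computing the duality gap.

**Theorem 3.1** *Let $A$ be totally unimodular, let each $f_e$ be convex, and let (1.1), with integer $b$ and $\mu$, have a real solution. Then $G$ attains its maximum, and this maximum equals the minimum of problem (1.2)-(1.3). A feasible point $x^*$ and a point $\lambda^*\in\mathbb R^V$ are both optimal for their respective problems if and only if $y^*=A'\lambda^*$ satisfies (2.4).*

**Proof.** Let $x$ be feasible, $\lambda\in\mathbb R^V$, and $y=A'\lambda$. Since $b'\lambda=x'y$,

$$F(x)-G(\lambda)=\sum_{e\in E}\Big[g_e(y_e)-\big(x_ey_e-f_e(x_e)\big)\Big].$$

Each summand is nonnegative. By (2.3), they all vanish exactly when $x$ and $y$ satisfy (2.4). The feasible set is finite and nonempty, so $F$ has a minimizer on it, and Theorem 2.2 supplies a $\lambda$ for which the gap is zero. Hence $G$ attains its maximum, and $\max G=\min F$. It follows that $x^*$ and $\lambda^*$ are both optimal exactly when their gap is zero, which is (2.4). □
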